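# A Proximal Bootstrap for $\sqrt n$-Consistent Estimators with Subanalytic Constraints

Claude

*Autonomous unpublished manuscript*

Li (2022) bootstraps constrained extremum estimators by quadratic programming, assuming linearly independent active constraint gradients and a positive definite Hessian of the Lagrangian. We show that, when the limiting noise is a nondegenerate Gaussian, $\sqrt n$-consistency of the estimator can replace both conditions. The parameter and the estimated constraint functions may be restricted to any closed subanalytic set. The sample functions must have local quadratic expansions, but the objective may be nonsmooth. A modified proximal bootstrap is then consistent at a fixed data generating process. If the set is convex and the Hessian of the Lagrangian is positive semidefinite, each draw takes two convex programs. For smooth equalities and inequalities we also give sufficient conditions that allow degenerate noise and, under nondegenerate noise, characterize when a consistent estimator is $\sqrt n$-consistent.

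Keywords: bootstrap, estimated constraints, nonunique Lagrange multipliers, subanalytic sets

## 1 Introduction

This paper studies bootstrap inference for estimators that minimize a possibly nonsmooth and nonconvex objective subject to constraints estimated from the data. The standard bootstrap can fail for such estimators (Andrews (2000)). Li (2022) proposes the proximal bootstrap, which perturbs a quadratic model of the problem by resampled noise of size $\alpha_n$, where $\alpha_n\to0$ and $\sqrt n\alpha_n\to\infty$. The main result of that paper, its Theorem 2, concerns smooth equalities and inequalities. It assumes the linear independence constraint qualification (LICQ) and a positive definite Hessian of the Lagrangian. The accompanying discussion allows the Mangasarian–Fromovitz qualification (MFCQ), but only with a unique Lagrange multiplier.

We consider constraints $(\beta,f_n(\beta))\in K$, where $f_n$ is estimated and $K$ is any known closed subanalytic set. This includes semidefinite, rank, sparsity and complementarity restrictions. Theorem 1 assumes quadratic expansions of the sample functions, consistent bootstrap inputs and nondegenerate Gaussian noise. It shows that a modified proximal bootstrap is consistent whenever the estimator is $\sqrt n$-consistent. No constraint qualification, uniqueness of multipliers or second order condition is assumed. The rate hypothesis cannot be weakened, because the conclusion implies it.

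The modification is needed because the multiplier in the limit depends on the noise in the constraints, so it must be allowed to change between draws. Theorem 2 does this with two convex programs when $K$ is convex and the limiting Hessian is positive semidefinite. Theorem 3 returns to equalities and inequalities. It gives explicit conditions that allow degenerate noise and include the case of LICQ with a positive definite Hessian. Under nondegenerate noise it also gives a necessary and sufficient condition for a consistent estimator to be $\sqrt n$-consistent.

The closest earlier work on the limit problem is the sensitivity theory of Shapiro (1988, 1991), King and Rockafellar (1993), Ralph and Dempe (1995) and Bonnans and Shapiro (2000), which starts from regularity and second order conditions. The formula in Theorem 3, a linear program for the multiplier followed by a quadratic program, comes from that theory. The condition in Theorem 3(b) is the one Robinson (1982) showed to be sufficient for upper Lipschitz stability of smooth programs. Geyer (1994) and Brunel (2025) treat non-random constraint sets, and Drton (2009) uses the automatic Chernoff regularity of semialgebraic sets. Our proof draws on the generic regularity of tame problems (Daniilidis and Pang (2011), Drusvyatskiy et al. (2016)). Here the population problem need not be generic: only the direction of the sampling error is.

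The scaling by $\alpha_n$ follows Hong and Li (2018, 2020) and Li (2022). Liao and Kroer (2024) develop related bootstraps for market equilibria. The delta method theorems of Fang and Santos (2019) and Hong and Li (2018) require Hadamard directional differentiability, which can fail here (Section 3.1). Subsampling (Politis and Romano (1994)) applies once a limit law is known to exist, but it solves the original problem on every subsample. Hsieh et al. (2022), Fry (2026) and Li (2025), the published version of Li (2022), construct confidence sets by inverting tests. Our results, like Theorem 2 of Li (2022), estimate the law of the estimator at a fixed data generating process. We claim no uniformity over drifting sequences.

Section 2 states the results, Section 3 works out examples, and Section 4 concludes. Proofs are in Section 5.

## 2 Proximal Bootstrap

### 2.1 Notation

Let $K\subset\mathbb R^d\times\mathbb R^m$ be closed, with $m=0$ allowed. The parameter $\beta_0$ minimizes $Q$ over $\{\beta\in\mathbb B:(\beta,f_0(\beta))\in K\}$. It is interior to $\mathbb B\subset\mathbb R^d$, so any relevant boundary is encoded in $K$. The functions $Q$ and $f_0$ are twice continuously differentiable near $\beta_0$. At that point $Q$ has gradient $l_0$ and Hessian $H_0$, and $f_{0j}$ has gradient $F_{0j}$ and Hessian $G_{0j}$. Write
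$$y_0=f_0(\beta_0),\qquad F_0=(F_{01},\dots,F_{0m}),\qquad B(\lambda)=H_0+\sum_j\lambda_jG_{0j}.$$

With probability tending to one, the estimator $\hat\beta_n$ belongs to $C_n=\{\beta\in\mathbb B:(\beta,f_n(\beta))\in K\}$. It satisfies $\hat Q_n(\hat\beta_n)\le\inf_{C_n}\hat Q_n+o_P(1/n)$.

We write $D_R=\{h\in\mathbb R^d:|h|\le R\}$ and $\|x\|_H^2=x'Hx$, even for indefinite $H$. The Hausdorff distance is $d_H$, and $e_j$ is the $j$th coordinate vector. Weak convergence is $\rightsquigarrow$. The notation $X_n^*\rightsquigarrow^*X$ means that the Prokhorov distance between the law of $X_n^*$ given the data and the law of $X$ is $o_P(1)$. Solutions and multipliers are arbitrary measurable selections. A bootstrap draw for which they do not exist is defined arbitrarily.

Functions $\phi_n$ *epi-converge* to $\phi$ if $\liminf\phi_n(h_n)\ge\phi(h)$ whenever $h_n\to h$, and every $h$ has a *recovery sequence* $h_n\to h$ with $\phi_n(h_n)\to\phi(h)$.

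### 2.2 The Limit Problem

For $0<t<1$ and $u\in\mathbb R^m$, the linearized feasible set at scale $t$ is
$$M(t,u)=\{h\in\mathbb R^d:(\beta_0+th,\ y_0+t(u+F_0'h))\in K\}.$$
A *perturbation at $u$ with limit $\rho$* consists of $t_n\to0$, $u_n\to u$ and maps $\rho_n:\mathbb R^d\to\mathbb R^m$. We require that, on every ball, $\rho_n$ converges uniformly to the continuous map $\rho$ and the Lipschitz constant of $t_n\rho_n$ tends to zero. Its feasible set is
$$A_n=\{h:h\in M(t_n,\ u_n+t_n\rho_n(h))\}.$$

**Definition 1.** A point $u$ is *regular* if there are a vector $\lambda(u)\in\mathbb R^m$, a function $\Gamma_u:\mathbb R^d\to(-\infty,\infty]$ that is finite somewhere, and a real function $\kappa$ such that, for every perturbation at $u$,
$$\phi_n(h)=\frac{l_0'h-\kappa(t_n,u_n)}{t_n}+\infty1(h\notin A_n)\quad\text{epi-converges to}\quad\Gamma_u(h)+\lambda(u)'\rho(h).\tag{1}$$

Taking $\rho$ constant shows that (1) determines $\lambda(u)$, and determines $\Gamma_u$ up to an additive constant. The vector $\lambda(u)$ is the multiplier selected by the noise $u$. The function $\Gamma_u$ records the limiting constraints and the curvature of $K$. Regularity will be a conclusion of our theorems.

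For $z=(w,u,v)\in\mathbb R^d\times\mathbb R^m\times\mathbb R^{d\times m}$ with $u$ regular, put
$$\Psi_z(h)=\Gamma_u(h)+h'\big(w+v\lambda(u)\big)+\tfrac12h'B(\lambda(u))h.\tag{2}$$
We call $z$ *determinate* if $u$ is regular and $\Psi_z$ has exactly one minimizer. We denote that minimizer by $\mathcal J(z)$.

### 2.3 Constrained Estimators with Subanalytic Constraints

The first assumption prevents $K$ from oscillating between scales.

**Assumption 1.** *The intersection $K_0$ of $K$ with some closed ball centered at $(\beta_0,y_0)$ is subanalytic.*

This holds for every semialgebraic set. It also holds for finite unions of sets described by finitely many equations and inequalities that are real analytic near $(\beta_0,y_0)$. No analyticity is required of $Q$, $f_0$ or their estimates.

The second assumption is the counterpart of Assumption 6 in Li (2022). We state it for each function separately because no multiplier is singled out.

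**Assumption 2.** *The map $f_n$ is continuously differentiable. There are $Z_n=(W_n,U_n,V_n)\rightsquigarrow Z=(W,U,V)$, with $U_n=\sqrt n(f_n(\beta_0)-y_0)$, such that for $\beta=\beta_0+h/\sqrt n$,*
$$\begin{aligned}
n\big(\hat Q_n(\beta)-\hat Q_n(\beta_0)\big)&=\sqrt n\,l_0'h+W_n'h+\tfrac12h'H_0h+(1+|h|^2)o_P(1),\\
n\big(f_{nj}(\beta)-f_{nj}(\beta_0)\big)&=\sqrt n\,F_{0j}'h+V_{nj}'h+\tfrac12h'G_{0j}h+(1+|h|^2)o_P(1),\\
\nabla f_{nj}(\beta)&=F_{0j}+o_P(1),
\end{aligned}$$
*for all $j$, uniformly over bounded sets of $h$.*

The third assumption lists the inputs of the bootstrap.

**Assumption 3.** *The statistics $(\bar\beta_n,\bar l_n,\bar f_n,\bar F_n)$ are $\sqrt n$-consistent for $(\beta_0,l_0,y_0,F_0)$. The symmetric matrices $\bar H_n,\bar G_{nj}$ are consistent for $H_0,G_{0j}$. The bootstrap draws satisfy $Z_n^*=(W_n^*,U_n^*,V_n^*)\rightsquigarrow^*Z$. Finally, $\alpha_n\to0$ and $\sqrt n\alpha_n\to\infty$.*

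The usual choice is $\bar\beta_n=\hat\beta_n$, with sample quantities evaluated at that point. Then $Z_n^*$ is $\sqrt n$ times the difference between the resampled and original values of $(\bar l_n,\bar f_n,\bar F_n)$.

The last assumption is nondegeneracy of the noise. Non-random constraints should be placed in $K$, where it does not restrict them.

**Assumption 4.** *$Z$ is centered Gaussian, and $(U,W+V\lambda)$ has a nonsingular covariance matrix for every $\lambda\in\mathbb R^m$.*

Define the perturbed quadratic models
$$\begin{aligned}
Q_n^*(\beta)&=(\bar l_n+\alpha_nW_n^*)'(\beta-\bar\beta_n)+\tfrac12\|\beta-\bar\beta_n\|^2_{\bar H_n},\\
f_{nj}^*(\beta)&=\bar f_{nj}+\alpha_nU_{nj}^*+(\bar F_{nj}+\alpha_nV_{nj}^*)'(\beta-\bar\beta_n)+\tfrac12\|\beta-\bar\beta_n\|^2_{\bar G_{nj}}.
\end{aligned}$$
The bootstrap estimator is
$$\hat\beta_n^*\in\arg\min\big\{Q_n^*(\beta):(\beta,f_n^*(\beta))\in K,\ |\beta-\bar\beta_n|\le\alpha_nR_n\big\}.\tag{3}$$
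Solving (3) requires no evaluation of $\hat Q_n$ or $f_n$. The program can be nonconvex, and a global solution is required.

To choose the radius $R_n$, let $\epsilon_n\to0$ be a deterministic sequence that, with probability tending to one, exceeds each of
$$\alpha_n,\qquad\frac{|(\bar\beta_n,\bar l_n,\bar f_n,\bar F_n)-(\beta_0,l_0,y_0,F_0)|}{\alpha_n},\qquad|(\bar H_n,\bar G_n)-(H_0,G_0)|,\tag{4}$$
as well as the Prokhorov distance between the conditional law of $Z_n^*$ and the law of $Z$. Such a sequence exists under Assumption 3. We require
$$R_n\to\infty,\qquad R_n^k\epsilon_n\to0\ \text{ for every }k.\tag{5}$$
For example, suppose $\alpha_n=n^{-1/4}$ and the Hessian estimates and the bootstrap law converge at some polynomial rate, however slow. Then $R_n=\log n$ satisfies (5).

**Theorem 1.** *Suppose Assumptions 1–4 and (5) hold, and $\sqrt n(\hat\beta_n-\beta_0)=O_P(1)$. Then $Z$ is almost surely determinate, and*
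$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J(Z),\qquad\frac{\hat\beta_n^*-\hat\beta_n}{\alpha_n}\rightsquigarrow^*\mathcal J(Z).\tag{6}$$
*Moreover, let $a\in\mathbb R^d$ and $\tau\in(0,1)$ satisfy $P(a'\mathcal J(Z)=0)<1-\tau$. If $c_n^*$ is the conditional $1-\tau$ quantile of $|a'(\hat\beta_n^*-\hat\beta_n)|/\alpha_n$, then the interval $a'\hat\beta_n\pm c_n^*/\sqrt n$ covers $a'\beta_0$ with probability tending to $1-\tau$.*

**Remark 1.** The rate may be established by any method. For example, let $m=0$, let $\hat\beta_n$ be consistent, and let the expansion of $\hat Q_n$ hold on all shrinking neighborhoods of $\beta_0$. Suppose $Q(\beta)-Q(\beta_0)\ge c|\beta-\beta_0|^2$ on $K$ near $\beta_0$, with $c>0$. Then $h=\sqrt n(\hat\beta_n-\beta_0)$ satisfies $(c-o_P(1))|h|^2\le O_P(1)|h|+o_P(1)$, so it is $O_P(1)$. This covers, for instance, misspecified rank restrictions, for which $l_0\ne0$.

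### 2.4 Constrained Estimators with a Convex Set $K$

When $K$ is convex we can linearize $f_n$, provided that the multiplier is recomputed in each draw. The original problem may still be nonconvex. For $y\in\mathbb R^m$ let
$$C^*(y)=\big\{\beta\in\mathbb R^d:\big(\beta,\ \bar f_n+\alpha_nU_n^*+\bar F_n'(\beta-\bar\beta_n)+y\big)\in K\big\},$$
$$p_n^*(y)=\inf_{\beta\in C^*(y)}\Big\{\bar l_n'(\beta-\bar\beta_n)+\tfrac12|\beta-\bar\beta_n|^2\Big\}.$$
First solve this program at $y=0$ and record a Lagrange multiplier $\lambda_n^*$, that is, a subgradient of $p_n^*$ at zero. Let $B_n^*$ be $\bar H_n+\sum_j\lambda_{nj}^*\bar G_{nj}$ with its negative eigenvalues replaced by zero. Then compute
$$\tilde\beta_n^*\in\arg\min_{\beta\in C^*(0)}\Big\{\big(\bar l_n+\alpha_n(W_n^*+V_n^*\lambda_n^*)\big)'(\beta-\bar\beta_n)+\tfrac12\|\beta-\bar\beta_n\|_{B_n^*}^2\Big\}.\tag{7}$$
Both programs are convex and neither uses $R_n$. They are quadratic programs when $K$ is polyhedral.

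**Theorem 2.** *Suppose Assumptions 1–4 hold, $\sqrt n(\hat\beta_n-\beta_0)=O_P(1)$, $K$ is convex, and $B(\lambda(U))$ is almost surely positive semidefinite. Then $\lambda_n^*$ and $\tilde\beta_n^*$ exist with probability tending to one, and*
$$\frac{\tilde\beta_n^*-\hat\beta_n}{\alpha_n}\rightsquigarrow^*\mathcal J(Z).$$

**Remark 2.** Equation (1) of Li (2022) holds the multiplier fixed and omits the term $\bar l_n'(\beta-\bar\beta_n)$. The omission matters even under LICQ. Take $\hat Q_n(\beta)=\frac12(\beta-\bar X_n)^2$, with $X_i\sim N(-1,1)$ and the constraint $\beta\ge0$. Then $\sqrt n\hat\beta_n\rightsquigarrow0$, but that bootstrap converges to $\max\{0,N(0,1)\}$.

Thus Theorem 2 of that paper needs a correction when an inequality has a positive multiplier. In saying this we read its Assumption 6 with population multipliers throughout. With sample multipliers in the Lagrangian, as printed, the assumption excludes this example and also the mean zero example of Andrews (2000).

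### 2.5 Constrained Estimators with Equalities and Inequalities

Now let the constraints be $f_{nj}(\beta)=0$ for $j\in\mathcal E$ and $f_{nj}(\beta)\le0$ for $j\in\mathcal I$. Some of them may be non-random. The set $K$ is polyhedral, so Assumption 1 holds. With $\mathcal I^*=\{j\in\mathcal I:y_{0j}=0\}$, the multiplier set and the critical cone are
$$\begin{aligned}
\Lambda&=\{\lambda:l_0+F_0\lambda=0,\ \lambda_j\ge0\text{ on }\mathcal I^*,\ \lambda_j=0\text{ on }\mathcal I\setminus\mathcal I^*\},\\
\mathcal C&=\{k:l_0'k=0,\ F_{0j}'k=0\text{ on }\mathcal E,\ F_{0j}'k\le0\text{ on }\mathcal I^*\}.
\end{aligned}$$
We use MFCQ in its dual form: no nonzero $\mu$ supported on $\mathcal E\cup\mathcal I^*$ and nonnegative on $\mathcal I^*$ satisfies $F_0\mu=0$.

If $\lambda'u$ has a unique maximizer $\lambda(u)$ over $\Lambda$, define
$$\Sigma(u)=\big\{h:u_j+F_{0j}'h=0\text{ if }j\in\mathcal E\text{ or }\lambda_j(u)>0,\ \ u_j+F_{0j}'h\le0\text{ for the other }j\in\mathcal I^*\big\}.$$
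The proof below shows that such a $u$ is regular, with this $\lambda(u)$ and with $\Gamma_u=\infty1(\cdot\notin\Sigma(u))$. The limit problem is therefore
$$\min_{h\in\Sigma(U)}\ h'\big(W+V\lambda(U)\big)+\tfrac12h'B(\lambda(U))h.\tag{8}$$

**Theorem 3.** *In this setting, suppose $\hat\beta_n\to\beta_0$ in probability and Assumption 2 holds uniformly over $|h|\le\sqrt n\delta_n$ for every $\delta_n\to0$.*

*(a) Let $Z$ have any law. Suppose that, almost surely, $\lambda'U$ has a unique maximizer over $\Lambda$ and $k'B(\lambda(U))k>0$ for all nonzero $k\in\mathcal C$. Then $\sqrt n(\hat\beta_n-\beta_0)=O_P(1)$.*

*If also (8) has almost surely a unique solution, and Assumption 3 and (5) hold, then (6) holds with $\mathcal J(Z)$ equal to that solution. If in addition $B(\lambda(U))$ is almost surely positive semidefinite, the conclusion of Theorem 2 holds.*

*(b) Under Assumption 4, $\sqrt n(\hat\beta_n-\beta_0)=O_P(1)$ if and only if MFCQ holds and $k'B(\lambda)k>0$ for all $\lambda\in\Lambda$ and all nonzero $k\in\mathcal C$.*

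**Remark 3.** Under LICQ, $\Lambda=\{\lambda_0\}$. If $B(\lambda_0)$ is positive definite, all the almost sure conditions in (a) hold for every law of $Z$. The solution of (8) is then the limit in Theorem 2 of Li (2022), and (7) estimates its law by convex quadratic programming.

## 3 Examples

The examples are solved analytically. In each, $\bar X_n$ and $\bar Y_n$ are means of $n$ independent standard normal variables or vectors, independent of each other.

### 3.1 Nonunique Multipliers

For a constant $c$, minimize $\beta_2+\frac12|\beta|^2-\bar X_n'\beta$ over $\mathbb R^2$ subject to
$$\bar Y_{n1}-\beta_2\le0,\qquad\bar Y_{n2}+\tfrac c2\beta_1^2-\beta_2\le0.$$
The estimator is consistent for $\beta_0=0$. MFCQ holds and LICQ fails. The set $\Lambda$ is the unit simplex, $\mathcal C=\{k:k_2=0\}$, and $B(\lambda)=\mathrm{diag}(1+c\lambda_2,1)$.

By Theorem 3(b), the estimator is $\sqrt n$-consistent exactly when $c>-1$, although the population objective grows quadratically for every $c$. For $c>-1$,
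$$\mathcal J(Z)=\left(\frac{-W_1}{1+c\,1(U_2>U_1)},\ \max\{U_1,U_2\}\right)',$$
and (7) is consistent.

If $c\ne0$, the first coordinate is a non-normal scale mixture. Holding a multiplier $\bar\lambda\in\Lambda$ fixed across draws in (7) gives $-W_{n1}^*/(1+c\bar\lambda_2)+o_P(1)$ instead. This is asymptotically normal given the data, so no choice of $\bar\lambda$ works. Also, $\mathcal J$ is discontinuous across $u_1=u_2$. Hadamard directional derivatives are continuous, so the solution map has none.

### 3.2 The Role of Assumptions 1 and 4

In each of the following problems, Assumption 2 holds with $\beta_0=0$, and $\sqrt n\hat\beta_n$ is tight but has no limit law.

1. *$K$ is not subanalytic.* Minimize $\frac12(\beta-\bar X_n)^2$ over $\{0\}\cup\{2^{-i}:i\ge0\}$. The limits along $n=4^i$ and $n=9\cdot4^i$ have disjoint sets of nonzero atoms.
2. *$U$ is degenerate.* Minimize the same objective subject to $\beta^2-(2+(-1)^n)/n\le0$. The normal limit is censored alternately at $\pm1$ and $\pm\sqrt3$.
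3. *$W$ is degenerate.* Minimize $\frac12\beta^2+(-1)^n\beta/n$ subject to $\bar Y_n\le|\beta|$. The limits along odd and even $n$ are $\max\{U,0\}$ and its negative.

## 4 Conclusion

Under quadratic expansions, subanalytic constraints and nondegenerate Gaussian noise, $\sqrt n$-consistency suffices for a proximal bootstrap to estimate the law of a constrained estimator. When $K$ is convex and the limiting Hessian is positive semidefinite, one additional convex program per draw accounts for nonunique multipliers. Uniform inference in this generality is not addressed here.

## 5 Appendix

### 5.1 Proofs of Theorems

A *local problem* at $z=(w,u,v)$ is a deterministic sequence of programs
$$\min_{h\in A_n}\ l_0'h/t_n+q_n(h).$$
Here $A_n$ comes from a perturbation at $u$ with limit $\rho_j(h)=v_j'h+\frac12h'G_{0j}h$, and $q_n(h)\to w'h+\frac12h'H_0h$ uniformly on balls. It is enough that $q_n$ and $\rho_n$ be defined on each ball for large $n$.

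We call $h$ a *limit solution* at $z$ if some local problem at $z$ has feasible points $h_n\to h$ whose values, for every $R$, are at most the infimum over $A_n\cap D_R$ plus $o(1)$.

If $u$ is regular, (1) shows that $\phi_n+q_n$ epi-converges to $\Psi_z$. Comparing $h_n$ with recovery sequences then shows that every limit solution at $z$ minimizes $\Psi_z$.

#### 5.1.1 Proof of Theorem 1

*Step 1: weak limits are limit solutions.* Put $t_n=n^{-1/2}$, $u_n=U_n$, $\hat h_n=\sqrt n(\hat\beta_n-\beta_0)$ and
$$\begin{aligned}
q_n(h)&=n\big(\hat Q_n(\beta_0+t_nh)-\hat Q_n(\beta_0)\big)-\sqrt n\,l_0'h,\\
\rho_n(h)&=n\big(f_n(\beta_0+t_nh)-f_n(\beta_0)\big)-\sqrt n\,F_0'h.
\end{aligned}$$
The sample constraint is then $h\in A_n$, and the gradient of $t_n\rho_{nj}$ is $\nabla f_{nj}(\beta_0+t_nh)-F_{0j}$.

Let $\Omega_n$ be the event that $\hat\beta_n$ is feasible and $\eta_n/n$-optimal, and that all remainders in Assumption 2 are at most $\eta_n$ on $D_{1/\eta_n}$. If $\eta_n\to0$ slowly enough, $P(\Omega_n)\to1$. Let $S_k$ be the closure of
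$$\{(Z_n,\hat h_n)(\omega):n\ge k,\ \omega\in\Omega_n\}.$$

Let $(Z,\hat h)$ be a subsequential weak limit of the tight sequence $(Z_n,\hat h_n)$. By the portmanteau theorem it lies in $\bigcap_kS_k$ almost surely. Each point $(z,h)$ of this intersection is a limit of values $(Z_{n_i},\hat h_{n_i})(\omega_i)$ with $n_i\to\infty$ and $\omega_i\in\Omega_{n_i}$. These outcomes define a local problem at $z$. Hence $\hat h$ is almost surely a limit solution at $Z$.

*Step 2: the limit law.* By Lemma 5.3, $Z$ is almost surely determinate, so $\hat h=\mathcal J(Z)$. The graph of $\mathcal J$ thus contains a $\sigma$-compact set of full probability, and $\mathcal J$ is Borel on the projection of that set. All subsequential limits therefore have the same law. This proves the first half of (6).

*Step 3: the bootstrap with deterministic inputs.* Fix a determinate $z$. Let $\theta=(\alpha,\bar\beta,\bar l,\bar f,\bar F,\bar H,\bar G,z^*)$ collect the inputs of (3), where $z^*=(w^*,u^*,v^*)$. Let $\operatorname{err}(\theta)$ be the maximum of $|z^*-z|$ and the three quantities in (4).

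Suppose $\operatorname{err}(\theta_n)\to0$. Put $t_n=\alpha_n$, $b_n=(\bar\beta_n-\beta_0)/t_n\to0$ and $\beta=\beta_0+t_nh$. Divide the objective by $t_n^2$ and drop a constant. Apart from its radius restriction, (3) becomes a local problem at $z$ with
$$\begin{aligned}
u_n&=u_n^*+(\bar f_n-y_0)/t_n-\bar F_n'b_n,\\
\rho_{nj}(h)&=(\bar F_{nj}-F_{0j})'h/t_n+v_{nj}^{*\prime}(h-b_n)+\tfrac12\|h-b_n\|^2_{\bar G_{nj}},\\
q_n(h)&=(\bar l_n-l_0)'h/t_n+w_n^{*\prime}(h-b_n)+\tfrac12\|h-b_n\|^2_{\bar H_n}.
\end{aligned}\tag{9}$$

Impose $|h-b_n|\le R$ for a fixed $R>|\mathcal J(z)|$. A recovery sequence for $\mathcal J(z)$ is eventually feasible, so solutions exist by compactness. Every cluster point $h$ of solutions satisfies $\Psi_z(h)\le\Psi_z(\mathcal J(z))$. Hence all solutions converge to $\mathcal J(z)$. The same holds with $K_0$ in place of $K$, since the two programs eventually coincide.

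To let the radius grow, fix $\eta>0$. For real $R>|\mathcal J(z)|$, let $\delta(R)$ be the supremum of those $\delta\le1$ with the following property: whenever $\operatorname{err}(\theta)<\delta$, the program with $K_0$ and radius $R$ has a solution, and all its solutions satisfy $|(\beta-\bar\beta)/\alpha-\mathcal J(z)|\le\eta$.

The preceding argument gives $\delta(R)>0$. The function $\delta$ is definable by (D1) of Section 5.2.2. Applying (D4) to $1/\delta$ gives $\delta(R)\ge R^{-k}$ for some $k$ and all large $R$. By (5), eventually $\epsilon_n<\delta(R_n)$. Also $\alpha_nR_n\to0$, so for inputs with $\operatorname{err}(\theta_n)\le\epsilon_n$, the sets $K$ and $K_0$ eventually give the same program at radius $R_n$. As $\eta$ was arbitrary,
$$\operatorname{err}(\theta_n)\le\epsilon_n\text{ eventually}\quad\Longrightarrow\quad(\hat\beta_n^*-\bar\beta_n)/\alpha_n\to\mathcal J(z).\tag{10}$$

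*Step 4: random inputs.* For each $n$, fix any data set satisfying the bounds that define $\epsilon_n$. By Strassen (1965), two laws at Prokhorov distance less than $\epsilon_n$ can be coupled to differ by more than $\epsilon_n$ with probability at most $\epsilon_n$. Gluing these couplings puts all the $Z_n^*$ on one space with a single $Z$.

Every subsequence has a further subsequence along which $\sum\epsilon_n<\infty$. Along it, the Borel–Cantelli lemma and (10) give almost sure convergence to $\mathcal J(Z)$. Since the data sets were arbitrary, the conditional laws converge uniformly over events whose probability tends to one. Finally, $(\hat\beta_n-\bar\beta_n)/\alpha_n=o_P(1)$. This proves (6).

*Step 5: coverage.* Suppose $z$ and $sz$ are determinate, with $s>0$. With population inputs, the programs with $(\alpha,z^*,R)=(t,z,R)$ and $(t/s,sz,sR)$ are identical. Taking $R$ large and $t\to0$ gives $\mathcal J(sz)=s\mathcal J(z)$.

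For $c>0$, each ray therefore contains at most one determinate $z$ with $|a'\mathcal J(z)|=c$. Polar coordinates on the support of $Z$ give $P(|a'\mathcal J(Z)|=c)=0$. The distribution function of $|a'\mathcal J(Z)|$ is thus continuous on $(0,\infty)$, and it is below $1-\tau$ at zero.

For small $\eta$ it takes the values $1-\tau-\eta$ and $1-\tau+\eta$ at some points $0<c_1<c_2$. By (6), $P(c_1\le c_n^*\le c_2)\to1$, so all limit points of the coverage lie within $\eta$ of $1-\tau$. ∎

#### 5.1.2 Proof of Theorem 2

We use the following fact. Suppose lower semicontinuous convex functions epi-converge to a proper function with a unique minimizer. Then they eventually have minimizers, and both the minimizers and the minimum values converge. Indeed, this holds on a closed unit ball around the limiting minimizer, by the compactness argument in Step 3. Minimizers on that ball are eventually interior, so by convexity they are exactly the global minimizers.

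Fix a determinate $z$ with $B(\lambda(u))$ positive semidefinite, and inputs with $\operatorname{err}(\theta_n)\to0$. Taking $\rho_n=0$ in (1) shows that $\Gamma_u$ is an epi-limit of convex functions. It is therefore convex and lower semicontinuous, and $\Gamma_u+\frac12|\cdot|^2$ has a unique minimizer.

In local coordinates, $C^*(t_n^2y)$ is the feasible set of the perturbation with $u_n$ as in (9) and
$$\rho_n(h)=(\bar F_n-F_0)'h/t_n+y\ \to\ y.$$
By (1) and the fact above, there are constants $k_n$, not depending on $y$, such that
$$\pi_n(y):=p_n^*(t_n^2y)/t_n^2-k_n\ \to\ \lambda(u)'y\qquad\text{for every }y.$$

The convex function $\pi_n$ is eventually finite at $0$ and at all $\pm e_j$, hence near zero. Its subdifferential at zero is then nonempty and equals that of $p_n^*$. Every element satisfies
$$\pi_n(0)-\pi_n(-e_j)\le\lambda_{nj}^*\le\pi_n(e_j)-\pi_n(0).$$
Thus $\lambda_n^*\to\lambda(u)$. Truncation of negative eigenvalues is continuous, so $B_n^*\to B(\lambda(u))$.

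Program (7) corresponds to $\rho=0$. Up to a constant, its rescaled objective is $l_0'h/t_n+q_n(h)$, where
$$q_n(h)\to h'(w+v\lambda(u))+\tfrac12h'B(\lambda(u))h$$
uniformly on balls. The convex functions $\phi_n+q_n$ therefore epi-converge to $\Psi_z$. Their minimizers eventually exist and converge to $\mathcal J(z)$. Since $Z$ is almost surely determinate by Theorem 1, Step 4 completes the proof. ∎

#### 5.1.3 Proof of Theorem 3

*Regularity.* Suppose $\lambda$ is the unique maximizer of $\lambda'u$ over $\Lambda$, and take $\kappa(t,\tilde u)=\lambda'\tilde u$. For a perturbation at $u$, write $s_n(h)=u_n+F_0'h+t_n\rho_n(h)$. Inactive constraints eventually hold on every ball. The others require $s_{nj}(h)=0$ on $\mathcal E$ and $s_{nj}(h)\le0$ on $\mathcal I^*$. Since $l_0=-F_0\lambda$, every $h\in A_n$ satisfies
$$\phi_n(h)=\lambda'\rho_n(h)-\lambda's_n(h)/t_n,\qquad\lambda's_n(h)\le0.\tag{11}$$
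Suppose $h_n\to h$ and $\phi_n(h_n)$ is bounded above along a subsequence. Then $\lambda's_n(h_n)\to0$ along it, so $h\in\Sigma(u)$. Together with (11), this gives the lower bound in (1).

For recovery sequences, note that $u'\mu<0$ for every unit vector $\mu$ in the tangent cone of the polyhedron $\Lambda$ at $\lambda$. By compactness, $\lambda$ remains the unique maximizer for all $\tilde u$ near $u$. Linear programming duality and complementary slackness show that $\Sigma(\tilde u)$ is nonempty for these $\tilde u$. By Hoffman (1952), the nonempty solution sets of a linear system with a fixed matrix are $d_H$-Lipschitz in the right-hand side.

Given $h\in\Sigma(u)$, apply Lemma 5.1 to $x\mapsto\Sigma(u_n+t_n\rho_n(x))$ on the closed unit ball around $h$. It yields $h_n\to h$ in $A_n$ with $\lambda's_n(h_n)=0$. By (11), this is a recovery sequence. So $u$ is regular, with $\Gamma_u=\infty1(\cdot\notin\Sigma(u))$.

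*Part (a).* Suppose $\hat h_n$ is not tight. Repeat Step 1 in the one-point compactification of $\mathbb R^d$. Include in $\Omega_n$ that $|\hat\beta_n-\beta_0|\le\eta_n$ and that the $o_P(1)$ terms of Assumption 2 at $\hat h_n$ are at most $\eta_n$. Some subsequential limit has $\hat h=\infty$ with positive probability.

We obtain a local problem at a point $z$ satisfying the first two conditions of (a), with $o(1)$-optimal points $h_n$ such that $|h_n|\to\infty$ and $t_n|h_n|\to0$. They also satisfy
$$q_n(h_n)=\tfrac12h_n'H_0h_n+o(|h_n|^2),\qquad\rho_{nj}(h_n)=\tfrac12h_n'G_{0j}h_n+o(|h_n|^2).$$
Compare $h_n$ with a recovery sequence for any point of $\Sigma(u)$. With $\lambda=\lambda(u)$, (11) gives
$$\tfrac12h_n'B(\lambda)h_n-\lambda's_n(h_n)/t_n\le o(|h_n|^2).$$

Pass to a subsequence with $h_n/|h_n|\to k$. The last display gives $k'B(\lambda)k\le0$ and
$$|\lambda's_n(h_n)|=O(t_n|h_n|^2)=o(|h_n|).$$
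Since $s_n(h_n)/|h_n|\to F_0'k$, we get $l_0'k=-\lambda'F_0'k=0$. Feasibility then gives $k\in\mathcal C$, a contradiction. Hence $\hat h_n$ is tight.

If (8) has almost surely a unique solution, $Z$ is almost surely determinate. The proofs of (6) and of Theorem 2 use Assumption 4 only to obtain that property, so they apply.

*Part (b).* MFCQ at a local minimizer makes $\Lambda$ a nonempty bounded polyhedron (Gauvin (1977)). Since $U$ has a density, $\lambda'U$ then has almost surely a unique maximizer. Sufficiency follows from (a).

Conversely, suppose $\hat h_n$ is tight. By Step 1 there is almost surely a limit solution $\hat h$ at $Z$. It satisfies $U_j+F_{0j}'\hat h=0$ on $\mathcal E$ and $U_j+F_{0j}'\hat h\le0$ on $\mathcal I^*$. A vector $\mu$ violating MFCQ would give $\mu'U\le0$ almost surely, contrary to Assumption 4. So MFCQ holds, and $\hat h$ almost surely solves (8).

Each vertex $\lambda$ of $\Lambda$ equals $\lambda(U)$ with positive probability. Suppose $k'B(\lambda)k\le0$ for some nonzero $k\in\mathcal C$. On the event $\lambda(U)=\lambda$, let $h_0(U)$ be the point of least norm in $\Sigma(U)$. The ray $h_0(U)+sk$, $s\ge0$, stays in $\Sigma(U)$. The objective in (8) tends to $-\infty$ along it whenever
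$$k'\big(W+V\lambda+B(\lambda)h_0(U)\big)<0.$$
This has positive conditional probability given $U$, a contradiction. The strict inequality in (b) therefore holds at every vertex. It holds on all of $\Lambda$ because $B$ is affine. ∎

### 5.2 Additional Results

#### 5.2.1 A Fixed Point Lemma

This is the contraction argument of Nadler (1969).

**Lemma 5.1.** *Let $X$ be a closed subset of a Euclidean space. Suppose the sets $T(x)$, $x\in X$, are nonempty and closed, with $d_H(T(x),T(\tilde x))\le\frac12|x-\tilde x|$. Let $x_0\in X$ and $r=\operatorname{dist}(x_0,T(x_0))$. Suppose $X$ contains either all the sets $T(x)$ or the closed ball of radius $2r$ around $x_0$. Then some $x$ satisfies $x\in T(x)$ and $|x-x_0|\le2r$.*

Proof: Let $x_{i+1}$ be a point of $T(x_i)$ nearest to $x_i$. By induction, $|x_{i+1}-x_i|\le2^{-i}r$ and $x_{i+1}\in X$. The limit is the required point. ∎

#### 5.2.2 Limits of Definable Families

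We call a set *definable* if it is globally subanalytic, and a function definable if its graph is. Semialgebraic sets and compact subanalytic sets are definable. We use the following facts (van den Dries and Miller (1996), van den Dries (1998)).

- **(D1)** A set described by a first order formula involving definable sets and real parameters is definable. Definable sets are Borel. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable function of one variable is monotone on each piece of a finite partition into points and intervals. In a definable family of such functions, the number of pieces is bounded. In particular, one-sided limits exist in $[-\infty,\infty]$.
- **(D3)** A definable function on a nonempty open subset of $\mathbb R^k$ has a graph of dimension $k$, and is continuous off a definable set of dimension less than $k$. Definable subsets of $\mathbb R^k$ of dimension less than $k$ are Lebesgue null. For nonempty definable $S$, $\dim(\operatorname{cl}S\setminus S)<\dim S$.
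- **(D4)** A definable real function $g$ on a right half-line satisfies $|g(R)|\le R^k$ for some $k$ and all large $R$.

Part (b) of the next lemma is related to the generic Lipschitz theorem of Daniilidis and Pang (2011). We need a constant that is uniform as $t\to0$.

**Lemma 5.2.** *Let $g$ and $E$ be definable on $(0,1)\times\mathbb R^m$. Suppose $g$ takes values in $[-\infty,\infty]$ and the values of $E$ are nonempty compact subsets of a fixed closed ball $D$. The following hold for almost every $u$.*

*(a) $g(t,\tilde u)$ has a limit in $[-\infty,\infty]$ as $(t,\tilde u)\to(0,u)$.*

*(b) $E(t,\tilde u)$ converges in $d_H$ as $(t,\tilde u)\to(0,u)$. For small $t$, the maps $E(t,\cdot)$ are Lipschitz on a common neighborhood of $u$, with a common constant.*

*(c) If $g$ is bounded, there is $\lambda\in\mathbb R^m$ such that, as $t\to0$ and $\tilde u,\check u\to u$,*
$$g(t,\check u)-g(t,\tilde u)=\lambda'(\check u-\tilde u)+o(|\check u-\tilde u|).$$

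When $m=0$, "almost every $u$" means the single point of $\mathbb R^0$.

Proof: (a) After composing with $x/(1+|x|)$, we may assume that $g$ is bounded. Its discontinuity set has dimension at most $m$. By (D3), the closure of that set meets $\{t=0\}$ in dimension less than $m$. For almost every $u$, therefore, $g$ is continuous on the connected sets $(0,\eta)\times\{|\tilde u-u|<\eta\}$ for small $\eta$. Its cluster values at $(0,u)$ then form an interval.

The closure of the graph of $g$ meets $\{t=0\}$ in dimension at most $m$, hence in a null subset of $\mathbb R^{m+1}$. By Fubini's theorem, the interval is a single point for almost every $u$.

(b) Put $\Delta(x,t,u)=\operatorname{dist}(x,E(t,u))$. This is 1-Lipschitz in $x$, and the Hausdorff distance between two subsets of $D$ is the uniform distance on $D$ between their distance functions. Applying (a) for a countable dense set of $x$ proves convergence.

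For the Lipschitz bound, fix $e\in\{\pm e_1,\dots,\pm e_m\}$. For $t,r\in(0,1)$, choose definably a point $x_{t,r}(u)\in D$ that maximizes $|\Delta(x,t,u+re)-\Delta(x,t,u)|$. Put $y_{t,r}(u)=\Delta(x_{t,r}(u),t,u)$. Inserting $\Delta(x_{t,r}(u+re),t,u+re)$ and using the triangle inequality gives
$$d_H\big(E(t,u+re),E(t,u)\big)\le|x_{t,r}(u+re)-x_{t,r}(u)|+|y_{t,r}(u+re)-y_{t,r}(u)|.$$

The functions on the right are bounded. By (D2), their total variations along lines parallel to $e$ are bounded uniformly in the line, $t$ and $r$. Any function $\psi$ of total variation $C$ on $\mathbb R$ satisfies $\int|\psi(s+r)-\psi(s)|\,ds\le Cr$. Hence, for every cube $I$,
$$\int_I\frac{d_H(E(t,u+re),E(t,u))}{r}\,du\le C_I,$$
where $C_I$ does not depend on $t$ or $r$.

By (D1) and (D2), the integrand has a definable limit $L_e(t,u)\in[0,\infty]$ as $r\downarrow0$. Fatou's lemma gives $\int_IL_e(t,u)\,du\le C_I$. By (a), $L_e$ has a joint limit at $(0,u)$ for almost every $u$. A second application of Fatou's lemma shows that this limit is finite almost everywhere.

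For almost every $u$, all $2m$ functions $L_e$ are thus bounded by some $L$, for small $t$ and on a fixed cube around $u$. Along each coordinate segment in that cube, $E(t,\cdot)$ is continuous and has one-sided metric derivatives at most $L$. It is therefore $L$-Lipschitz along the segment. Joining points by coordinate segments proves the claim.

(c) By (b) with $E=\{g\}$, the functions $g(t,\cdot)$ are uniformly Lipschitz near almost every $u$. Their right partial derivatives exist by (D2) and are definable. By (a) they have joint limits $\lambda_j$, which the Lipschitz bound makes finite. Integrating along coordinate segments gives the expansion. ∎

#### 5.2.3 Limit Solutions Imply Determinacy

**Lemma 5.3.** *Under Assumptions 1 and 4 there is a Borel set $\mathcal Z$ with $P(Z\in\mathcal Z)=1$ such that every $z\in\mathcal Z$ at which a limit solution exists is determinate.*

Proof: Replacing $K$ by $K_0$ leaves $A_n\cap D_R$ unchanged for large $n$, so we may take $K$ definable. For positive integers $R$ and $N$, define
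$$\begin{aligned}
M^R(t,u)&=M(t,u)\cap D_R,\\
p^R(t,u)&=\min\{l_0'h:h\in M^R(t,u)\},\\
\gamma^R(t,u,h)&=\big(l_0'h-p^R(t,u)\big)/t+\infty1(h\notin M^R(t,u)),\\
E^{R,N}(t,u)&=\{(h,\gamma^R(t,u,h)):\gamma^R(t,u,h)\le N\}.
\end{aligned}$$
If $M^R(t,u)$ is empty, set $p^R=0$ and $E^{R,N}=\{0\}$. Then $p^R$ is bounded, and $E^{R,N}$ is a nonempty compact subset of $D_R\times[0,N]$.

Apply Lemma 5.2(a) to the indicators $1(M^R\ne\emptyset)$ and to the quotients $(p^R-p^{R_0})/t$. Apply (b) to the sets $E^{R,N}$, and (c) to the functions $p^R$. There are countably many of these, so all the conclusions hold off one Borel null set $\mathcal N$. For $u\notin\mathcal N$, let $\lambda^R(u)$ be the vector given by (c), and put
$$\Gamma_u^R(h)=\liminf_{(t,\tilde u,\tilde h)\to(0,u,h)}\gamma^R(t,\tilde u,\tilde h).$$

Call $R$ *admissible* at $u$ if $M^R(t,\tilde u)\ne\emptyset$ for all $(t,\tilde u)$ near $(0,u)$. In that case $\Gamma_u^R$ is nonnegative, lower semicontinuous and infinite off $D_R$. It vanishes at every cluster point of the minimizers that define $p^R$.

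*Step 1: epi-convergence on a ball.* Fix $u\notin\mathcal N$, an admissible $R$ and a perturbation at $u$. Write $u_n(h)=u_n+t_n\rho_n(h)$ and
$$\phi_n^R(h)=\big(l_0'h-p^R(t_n,u_n)\big)/t_n+\infty1(h\notin A_n\cap D_R).$$
By Lemma 5.2(c), uniformly on $D_R$,
$$\phi_n^R(h)=\gamma^R(t_n,u_n(h),h)+\lambda^R(u)'\rho(h)+o(1).\tag{12}$$
We claim that $\phi_n^R$ epi-converges to $\Gamma_u^R+\lambda^R(u)'\rho$. The lower bound follows from (12) and the definition of $\Gamma_u^R$.

For a recovery sequence, suppose $g=\Gamma_u^R(h)$ is finite and take $N>g$. The point $(h,g)$ is a limit of points of $E^{R,N}(t,\tilde u)$ along some sequence $(t,\tilde u)\to(0,u)$. It therefore belongs to the Hausdorff limit of these sets, so its distance from $E^{R,N}(t_n,u_n(h))$ tends to zero.

Consider the map
$$T_n(\tilde h,\tilde g)=E^{R,N}(t_n,u_n(\tilde h))\qquad\text{on }D_R\times[0,N].$$
By Lemma 5.2(b), its Lipschitz constant is eventually at most a fixed multiple of that of $t_n\rho_n$, which tends to zero. Lemma 5.1 gives fixed points $(h_n,g_n)\to(h,g)$. They satisfy $\gamma^R(t_n,u_n(h_n),h_n)=g_n$, so (12) proves the claim.

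Since $\gamma^R\ge0$ and $\Gamma_u^R$ vanishes somewhere, we also have
$$\inf_h\phi_n^R(h)=O(1).\tag{13}$$

*Step 2: removing the ball.* Suppose $u\notin\mathcal N$ and $h=\lim h_n$ is a limit solution at $z=(w,u,v)$. Fix an integer $R_0>|h|$. For every $R\ge R_0$ we eventually have $h_n\in M^R(t_n,u_n(h_n))$. The indicator $1(M^R\ne\emptyset)$ has a joint limit, so $R$ is admissible.

The functions $q_n$ are eventually uniformly bounded on $D_R$. Approximate optimality of $h_n$ and (13) therefore give
$$l_0'h_n=p^R(t_n,u_n)+O(t_n)\qquad\text{for every }R\ge R_0.$$
Hence the joint limit $c_R$ of $(p^R-p^{R_0})/t$ at $(0,u)$ is finite. Evaluate this quotient at $(t,u+te_j)$ and at $(t,u)$, and subtract. Letting $t\to0$ gives $\lambda^R(u)=\lambda^{R_0}(u)$.

Take $\kappa=p^{R_0}$ and $\lambda(u)=\lambda^{R_0}(u)$. For any perturbation at $u$,
$$\phi_n\le\phi_n^R+(p^R-p^{R_0})(t_n,u_n)/t_n,$$
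with equality on $D_R$. By Step 1, $\phi_n$ epi-converges on the interior of $D_R$ to $\Gamma_u^R+c_R+\lambda(u)'\rho$. Epi-limits are unique, so the functions $\Gamma_u^R+c_R$ agree where these interiors overlap. They define a function $\Gamma_u>-\infty$ that satisfies (1), and
$$\Gamma_u\le\Gamma_u^R+c_R,\quad\text{with equality on the interior of }D_R.\tag{14}$$
In particular $\Gamma_u$ is finite somewhere. So $u$ is regular, and $h$ minimizes $\Psi_z$.

*Step 3: uniqueness.* We use the familiar idea that a random linear term breaks ties (compare Kim and Pollard (1990) and Cox (2020)). Define $\Psi_z^R$ by (2) with $\Gamma_u^R$ and $\lambda^R(u)$. Let $\mathcal T_R$ be the set of $z$ for which $u\notin\mathcal N$, $R$ is admissible, and $\Psi_z^R$ has more than one minimizer. It is Borel by (D1).

Fix such a $u$. The minimum of $\Psi_z^R$ is a finite concave function of $\xi=w+v\lambda^R(u)$, and every minimizer is a supergradient of that function. The minimizer is therefore unique for Lebesgue almost every $\xi$. By Assumption 4, $\xi$ has a density given $U=u$. Hence $P(Z\in\mathcal T_R)=0$.

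Put $\mathcal Z=\{z:u\notin\mathcal N\}\setminus\bigcup_R\mathcal T_R$. This set has probability one because $U$ has a density. If a limit solution exists at $z\in\mathcal Z$, Step 2 shows that $u$ is regular and that $\Psi_z$ has a minimizer. By (14), two distinct minimizers would both minimize $\Psi_z^R$ for large $R$, contrary to $z\notin\mathcal T_R$. ∎
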